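\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\bd}{\boldsymbol}
\newcommand{\mb}{\mathbf}
\newcommand{\wh}[1]{\widehat{\mathbf{#1}}}
\newcommand{\wt}[1]{\widetilde{\mathbf{#1}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\PVE}{PVE}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\title{D-GCCA Revisited: A Short Proof of Estimation Consistency\\
for Multi-view High-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several types of high-dimensional data are recorded on the same objects, one often wants to split the signal of each type into a common-source part and a distinctive-source part. The decomposition-based generalized canonical correlation analysis (D-GCCA) of Shu, Qu and Zhu (2022) defines such a split. Their main theorem gives convergence rates for the estimated matrices and for the proportions of signal variance explained, both for a whole view and uniformly over its variables. We give a short, self-contained proof of the entire theorem. One bound on the spectral norm of the noise controls the denoising step, and the rest of the method is a locally Lipschitz function of a Gram matrix of fixed size. The only high-dimensional tools are the textbook norm bound for sub-Gaussian matrices and Bernstein's inequality. The asymptotic theory of spiked eigenstructure and entrywise eigenvector perturbation bounds are not needed. The same argument works under weaker assumptions and removes the logarithmic factor from the matrix and view-level rates.
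\end{abstract}

\noindent\textbf{Keywords:} Common and distinctive variation, convergence rate, factor model, generalized canonical correlation analysis, proportion of variance explained.

\section{Introduction}\label{sec:intro}

Genomic and imaging studies routinely measure each of $n$ objects in $K\ge2$ different ways. To learn what these views share, the data matrix $\mb Y_k\in\mathbb R^{p_k\times n}$ of the $k$th view is often modeled as
\begin{equation}\label{eq:decomp}
\mb Y_k=\mb X_k+\mb E_k=\mb C_k+\mb D_k+\mb E_k,\qquad k=1,\dots,K.
\end{equation}
Here $\mb E_k$ is noise, and the low-rank signal $\mb X_k$ consists of a common-source matrix $\mb C_k$ and a distinctive-source matrix $\mb D_k$.

Methods for \eqref{eq:decomp} include JIVE \citep{Lock13}, AJIVE \citep{Feng18} and, for two views, D-CCA \citep{Shu20}. The D-GCCA of \citet{Shu22} extends D-CCA to any number of views through the generalized canonical correlation analysis (GCCA) of \citet{Carr68}. The main result of that paper, its Theorem~5, bounds the estimation errors of $\mb X_k$, $\mb C_k$ and $\mb D_k$, and those of the view-level and variable-level proportions of signal variance explained (PVE). Recently, \citet{Niu26} adapted D-GCCA to factor-augmented regression, with the same type of assumptions and the same rate.

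To our knowledge, the original proof of this theorem is the only one available. Its length has three sources. (i)~The signal and factor estimates are controlled by a series of inequalities from the supplement of \citet{Shu20}, which build on the spiked eigenstructure theory of \citet{Wang17}. (ii)~The error is then carried through each intermediate quantity of the method, using the Davis--Kahan theorem \citep{Yu15} and a perturbation bound for pseudoinverses. (iii)~For the variable-level PVE, a second chain of estimates is made in the max norm, starting from the $\ell_\infty$ eigenvector bound of \citet{Fan18}.

Our goal is a proof that needs none of these three steps. For (i), the denoising error is deterministically at most $3\|\mb E_k\|_2$, and multiplying the denoised matrix by the pseudoinverse of the true loading matrix produces accurate factors. For (ii), everything after denoising is one locally Lipschitz function on a space of fixed dimension. For (iii), the denoised matrix equals $\mb Y_k$ multiplied \emph{on the right} by a contraction, so its rows can be treated one at a time.

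Several of these ideas are familiar in factor analysis. Bounding the error of a truncated singular value decomposition (SVD) by Weyl's inequality is folklore; see \citet[Remark~1]{Bari26}. Closest in spirit are \citet{Bai20,Bai23}, who shorten the theory of principal components by working with matrix norms of the noise and choosing convenient rotation matrices. Writing a loading as a regression on the estimated factors is standard \citep{Bai03}, and \citet{Fan13} use it to obtain uniform rates. These works treat unshrunk principal components of a single view under different assumptions, and we invoke none of their results. Our treatment of (ii) is the classical delta method, applied to a product formula for $\mb C_k$ that already appears in the proof of \citet{Shu22}.

This paper makes three contributions:
\begin{itemize}
\item We prove Theorem~5 of \citet{Shu22} in full, for the same estimators, from four standard facts listed at the start of Appendix~\ref{app}. The existence and uniqueness of the decomposition are reproved along the way.
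\item We dispense with the gaps between the spiked eigenvalues of each view, the entrywise upper bound on the loadings, and the approximate sparsity of the noise covariance.
\item We remove the factor $\log p_k$ from all rates except the variable-level one.
\end{itemize}

Section~\ref{sec:method} recalls the decomposition. Section~\ref{sec:est} describes the estimators and states the results, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains all proofs.

Our notation is as follows. For a matrix $\mb A$, we write $\sigma_\ell(\mb A)$ and $\lambda_\ell(\mb A)$ for the $\ell$th largest singular value and eigenvalue, $\mb A^\dag$ for the Moore--Penrose pseudoinverse, $[\mb A]_r$ for the top-$r$ SVD, and $\mb A^{[i,:]}$ for the $i$th row. The spectral norm, the Frobenius norm and the largest absolute row sum are $\|\mb A\|_2$, $\|\mb A\|_F$ and $\|\mb A\|_\infty$, and $\|\cdot\|_\star$ stands for either of the first two. Stacking matrices vertically gives $[\mb A_1;\dots;\mb A_K]$, and $\bd v^{[i]}$ is the $i$th entry of a vector $\bd v$. The sub-Gaussian norm of a random variable $v$ is $\sup_{q\ge1}q^{-1/2}(E|v|^q)^{1/q}$. Limits are taken as $n\to\infty$. We write $a_n\lesssim_Pb_n$ for $a_n=O_P(b_n)$, and $a_n\asymp b_n$ when both $a_n=O(b_n)$ and $b_n=O(a_n)$.

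\section{Methodology}\label{sec:method}

The model and definitions in this section are those of \citet{Shu22}. Each view follows the factor model
\begin{equation}\label{eq:model}
\bd y_k=\bd x_k+\bd e_k=\mb B_k\bd f_k+\bd e_k,\qquad
\mb Y_k=\mb X_k+\mb E_k=\mb B_k\mb F_k+\mb E_k.
\end{equation}
All variables have mean zero, $\mb B_k\in\mathbb R^{p_k\times r_k}$ is deterministic of rank $r_k$, $\cov(\bd f_k)=\mb I$, and $\cov(\bd f_k,\bd e_k)=\mb 0$. The columns of $\mb Y_k$, $\mb E_k$ and $\mb F=[\mb F_1;\dots;\mb F_K]$ are independent copies of $\bd y_k$, $\bd e_k$ and $\bd f=[\bd f_1;\dots;\bd f_K]$, respectively. The space of random variables spanned by the entries of $\bd x_k$ does not depend on $n$ or on the dimensions. We fix its orthonormal basis $\bd f_k$ once and for all, so that $r_k$ and $\mb\Sigma=\cov(\bd f)$ do not vary with $n$. Lemma~\ref{lem:map} will show that the choice of basis is immaterial.

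\subsection{Generalized canonical correlation analysis}

Let $L$ be the number of eigenvalues of $\mb\Sigma$ greater than one. For $\ell\le L$, let $\bd\eta^{(\ell)}=[\bd\eta_1^{(\ell)};\dots;\bd\eta_K^{(\ell)}]$, with $\bd\eta_k^{(\ell)}\in\mathbb R^{r_k}$, be orthonormal eigenvectors for $\lambda_\ell(\mb\Sigma)$. Put $\bd h_k^{(\ell)}=\bd\eta_k^{(\ell)}/\|\bd\eta_k^{(\ell)}\|_2$, where $\bd0/0=\bd0$. The $\ell$th auxiliary and canonical variables of GCCA are
\[
w^{(\ell)}=\lambda_\ell^{-1/2}(\mb\Sigma)\,(\bd\eta^{(\ell)})^\top\bd f,\qquad
z_k^{(\ell)}=(\bd h_k^{(\ell)})^\top\bd f_k .
\]
Let $\mb\Sigma_{jk}$ be the $(j,k)$th block of $\mb\Sigma$. By the eigenvector equation, the covariances $a_k^{(\ell)}=\cov(w^{(\ell)},z_k^{(\ell)})$ and $\rho_{jk}^{(\ell)}=\cov(z_j^{(\ell)},z_k^{(\ell)})$ are
\begin{equation}\label{eq:cos}
a_k^{(\ell)}=\lambda_\ell^{1/2}(\mb\Sigma)\,\|\bd\eta_k^{(\ell)}\|_2,\qquad
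\rho_{jk}^{(\ell)}=(\bd h_j^{(\ell)})^\top\mb\Sigma_{jk}\bd h_k^{(\ell)}.
\end{equation}

\subsection{Decomposition-based generalized canonical correlation analysis}

The $\ell$th common latent factor is $\alpha^{(\ell)}w^{(\ell)}$. Here $\alpha^{(\ell)}$ is the real number $t$ of least modulus for which some two of the $K$ variables $z_k^{(\ell)}-tw^{(\ell)}$ are uncorrelated, the negative value being taken in a tie. For $j<k$, define
\begin{equation}\label{eq:alpha}
\Delta_{jk}^{(\ell)}=(a_j^{(\ell)}+a_k^{(\ell)})^2-4\rho_{jk}^{(\ell)},\qquad
\alpha_{jk}^{(\ell)}=\tfrac12\big\{a_j^{(\ell)}+a_k^{(\ell)}-(\Delta_{jk}^{(\ell)})^{1/2}\big\}.
\end{equation}
Let $\mathcal I_{\Delta_+}^{(\ell)}$ and $\mathcal I_{\Delta_0}^{(\ell)}$ be the sets of pairs with $\Delta_{jk}^{(\ell)}>0$ and $\Delta_{jk}^{(\ell)}=0$. We call $\alpha_{jk}^{(\ell)}$ a \emph{candidate} if $(j,k)$ lies in one of these sets. The next lemma restates Theorem~2 of \citet{Shu22}, for which we give a shorter proof.

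\begin{lem}\label{lem:alpha}
For $\ell\le L$, the number $\alpha^{(\ell)}$ exists and is a candidate of least modulus. If $\alpha^{(\ell)}\ne0$, then $\bd\eta_k^{(\ell)}\ne\bd0$ for every $k$.
\end{lem}

Let $\mathcal I_0=\{\ell\le L:\alpha^{(\ell)}\ne0\}$. Let $\mb H_k$ and $\mb N$ be the matrices whose rows, indexed by $\ell\in\mathcal I_0$, are $(\bd h_k^{(\ell)})^\top$ and $\alpha^{(\ell)}\lambda_\ell^{-1/2}(\mb\Sigma)(\bd\eta^{(\ell)})^\top$. Thus $\bd z_k^{\mathcal I_0}=\mb H_k\bd f_k$ lists the retained canonical variables, and $\mb N\bd f$ lists the common latent factors. The common-source vector is
\begin{equation}\label{eq:ck}
\bd c_k=\cov(\bd x_k,\bd z_k^{\mathcal I_0})\{\cov(\bd z_k^{\mathcal I_0})\}^\dag\mb N\bd f
=\mb B_k\mb H_k^\top(\mb H_k\mb H_k^\top)^\dag\mb N\bd f .
\end{equation}
Replacing $\bd f$ by $\mb F$ in the last expression gives $\mb C_k$, and $\mb D_k=\mb X_k-\mb C_k$. The view-level and variable-level PVEs are
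\[
\PVE_c(\bd x_k)=\frac{\tr\{\cov(\bd c_k)\}}{\tr\{\cov(\bd x_k)\}},\qquad
\PVE_c(\bd x_k^{[i]})=\frac{\var(\bd c_k^{[i]})}{\var(\bd x_k^{[i]})}.
\]

\section{Estimation}\label{sec:est}

\subsection{Estimators}

As in the original theorem, the estimators use the true values of the nuisance parameters $r_k$, $\mathcal I_0$, $r_k^*=\rank(\mb H_k\mb H_k^\top)$, and $\mathcal I_{\Delta_+}^{(\ell)}$, $\mathcal I_{\Delta_0}^{(\ell)}$, $\sign(\alpha^{(\ell)})$ for $\ell\in\mathcal I_0$.

Let the columns of $\mb U_{k1}$ and $\mb U_{k2}$ be the top $r_k$ left and right singular vectors of $\mb Y_k$. The soft-thresholding estimator of the signal is $\wh X_k=\mb U_{k1}\diag(\widehat\sigma_{k1},\dots,\widehat\sigma_{kr_k})\mb U_{k2}^\top$, where
\[
\widehat\sigma_{k\ell}=\big[\max\{\sigma_\ell^2(\mb Y_k)-\tau_kp_k,0\}\big]^{1/2},\qquad
\tau_k=\frac{\sum_{\ell>r_k}\sigma_\ell^2(\mb Y_k)}{np_k-nr_k-p_kr_k}.
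\]
The loadings and factors are estimated by $\wh B_k=n^{-1/2}\mb U_{k1}\diag(\widehat\sigma_{k1},\dots,\widehat\sigma_{kr_k})$ and $\wh F_k=\wh B_k^\dag\wh X_k$. Put $\wh F=[\wh F_1;\dots;\wh F_K]$ and $\wh\Sigma=\wh F\wh F^\top/n$.

We write the remaining steps as a function of a symmetric matrix $\mb S$ of the same size as $\mb\Sigma$. For each $\ell\in\mathcal I_0$:
\begin{enumerate}[label=(S.\arabic*),leftmargin=*]
\item Compute the $\ell$th eigenpair of $\mb S$, the vectors $\bd h_k^{(\ell)}$, and the quantities \eqref{eq:cos} with $\mb S$ in place of $\mb\Sigma$.
\item Compute the candidates by \eqref{eq:alpha}, replacing $\Delta_{jk}^{(\ell)}$ by its positive part on $\mathcal I_{\Delta_+}^{(\ell)}$ and by zero on $\mathcal I_{\Delta_0}^{(\ell)}$.
\item Among the candidates whose sign is the given $\sign(\alpha^{(\ell)})$, use the one of least modulus in place of $\alpha^{(\ell)}$.
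\end{enumerate}
Form $\mb H_k(\mb S)$ and $\mb N(\mb S)$ from these quantities as in Section~\ref{sec:method}, and set
\[
\mb M_k(\mb S)=\mb H_k(\mb S)^\top\big([\mb H_k(\mb S)\mb H_k(\mb S)^\top]_{r_k^*}\big)^\dag\,\mb N(\mb S).
\]
Then the common-source matrix and its estimator are
\begin{equation}\label{eq:BMF}
\mb C_k=\mb B_k\,\mb M_k(\mb\Sigma)\,\mb F,\qquad
\wh C_k=\wh B_k\,\mb M_k(\wh\Sigma)\,\wh F .
\end{equation}
The first identity follows from \eqref{eq:ck} and Lemma~\ref{lem:alpha}. The second is exactly the estimator of \citet{Shu22}. Indeed, they estimate $a_k^{(\ell)}$ and $\rho_{jk}^{(\ell)}$ by $n^{-1}$ times the inner products of the row vectors $\lambda_\ell^{-1/2}(\wh\Sigma)(\widehat{\bd\eta}^{(\ell)})^\top\wh F$ and $(\widehat{\bd h}_k^{(\ell)})^\top\wh F_k$, and these values equal \eqref{eq:cos} evaluated at $\wh\Sigma$. The other estimators are
\[
\wh D_k=\wh X_k-\wh C_k,\qquad
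\widehat{\PVE}_c(\bd x_k)=\frac{\|\wh C_k\|_F^2}{\|\wh X_k\|_F^2},\qquad
\widehat{\PVE}_c(\bd x_k^{[i]})=\frac{\|\wh C_k^{[i,:]}\|_2^2}{\|\wh X_k^{[i,:]}\|_2^2}.
\]

We need only two properties of $\mb M_k$.

\begin{lem}\label{lem:map}
Let $\mathcal I_0\ne\emptyset$, and let $\lambda_1(\mb\Sigma),\dots,\lambda_L(\mb\Sigma)$ be distinct. Then $\mb\Sigma$ has a neighborhood $\mathcal U$ among the symmetric matrices such that:
\begin{enumerate}[label=(\roman*),font=\upshape]
\item $\mb M_k$ is well defined and Lipschitz on $\mathcal U$.
\item If $\mb S\in\mathcal U$ and $\mb O=\diag(\mb O_1,\dots,\mb O_K)$ has orthogonal blocks $\mb O_k\in\mathbb R^{r_k\times r_k}$, then $\mb M_k(\mb O\mb S\mb O^\top)=\mb O_k\mb M_k(\mb S)\mb O^\top$.
\end{enumerate}
Moreover, neither the nuisance parameters nor $\bd c_k$ depend on the choice of the bases $\bd f_k$ or of the eigenvectors.
\end{lem}

\subsection{Asymptotic properties}

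\begin{assump}\label{as}
There are positive constants $\kappa_0,s_0,\kappa_s$ such that each view in \eqref{eq:model} satisfies:
\begin{enumerate}[label=(\roman*),font=\upshape]
\item $p_k\ge\kappa_0n$ and $\lambda_1(\cov(\bd x_k))\asymp\lambda_{r_k}(\cov(\bd x_k))$.
\item $\|\cov(\bd e_k)\|_2\le s_0$ and $\tr\{\cov(\bd e_k)\}\asymp p_k$.
\item $\bd y_k=\mb\Psi_k\bd\xi_k$, where $\mb\Psi_k\in\mathbb R^{p_k\times p_k}$ is deterministic and the entries of $\bd\xi_k$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa_s$.
\item The entries of $\bd f_k$ have finite fourth moments.
\end{enumerate}
\end{assump}

With the signal-to-noise ratio $\SNR_k=\tr\{\cov(\bd x_k)\}/\tr\{\cov(\bd e_k)\}$, define
\[
\epsilon_k=\frac1{\sqrt{n\SNR_k}},\qquad
\delta=\frac1{\sqrt n}+\sum_{k=1}^K\epsilon_k,\qquad
\gamma_k=\sqrt{\frac{\log p_k}{n\SNR_k}}+\frac1{\sqrt n\,\SNR_k}.
\]

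\begin{thm}\label{thm}
Under Assumption~\ref{as}, the following hold for each $k\le K$.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item $\|\wh X_k-\mb X_k\|_\star^2/\|\mb X_k\|_\star^2=O_P(\epsilon_k^2)$.
\item If also $K$ is fixed, $\mathcal I_0\ne\emptyset$, $\lambda_1(\mb\Sigma),\dots,\lambda_L(\mb\Sigma)$ are distinct, and $\delta=o(1)$, then
\begin{gather*}
\max\{\|\wh C_k-\mb C_k\|_\star^2,\ \|\wh D_k-\mb D_k\|_\star^2\}\big/\|\mb X_k\|_\star^2=O_P(\delta^2),\\
\big|\widehat{\PVE}_c(\bd x_k)-\PVE_c(\bd x_k)\big|=O_P(\delta).
\end{gather*}
\item If, in addition to the conditions of \textup{(ii)}, $\gamma_k=o(1)$, $\log p_k=O(n)$, and $\min_i\var(\bd x_k^{[i]})\ge m_k\lambda_{r_k}(\cov(\bd x_k))/p_k$ for a constant $m_k>0$, then
\[
\max_{i\le p_k}\big|\widehat{\PVE}_c(\bd x_k^{[i]})-\PVE_c(\bd x_k^{[i]})\big|=O_P(\delta+\gamma_k).
\]
\end{enumerate}
\end{thm}

To compare this with the original statement, write $\lambda_{k,\ell}=\lambda_\ell(\cov(\bd y_k))$. Assumption~1 of \citet{Shu22} requires that, for positive constants $\kappa_0,\kappa_1,s_0$,
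\begin{equation}\label{eq:orig}
\begin{gathered}
p_k>\kappa_0n,\qquad \lambda_{k,1}\asymp\lambda_{k,r_k}\to\infty,\qquad p_k=O(n\lambda_{k,r_k}),\\
\lambda_{k,p_k}\ge\kappa_1,\qquad \|\cov(\bd e_k)\|_\infty<s_0 .
\end{gathered}
\end{equation}
It also requires the standardized principal components of $\bd y_k$ to be independent with bounded sub-Gaussian norms, and the factors to have exponential-type tails. We make no use of its other requirements. These include gaps between $\lambda_{k,1},\dots,\lambda_{k,r_k}$, an entrywise bound on $\mb B_k$, tail bounds for $\bd e_k$, and growth of $\lambda_{k,r_k}$ faster than $\sqrt{p_k}$.

\begin{cor}[Theorem~5 of \citealp{Shu22}]\label{cor}
Under Assumption~1 of \citet{Shu22},
\[
\frac{\|\wh X_k-\mb X_k\|_\star^2}{\|\mb X_k\|_\star^2}
=O_P\Big(\min\Big\{\frac1{n^2}+\frac{\log p_k}{n\SNR_k},\,1\Big\}\Big).
\]
Moreover, parts \textup{(ii)} and \textup{(iii)} of Theorem~\ref{thm} hold, without the condition $\log p_k=O(n)$, when $\delta$ and $\gamma_k$ are replaced in both hypotheses and conclusions by
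\[
\delta_\eta=\frac1{\sqrt n}+\sum_{k=1}^K\sqrt{\frac{\log p_k}{n\SNR_k}}
\qquad\text{and}\qquad
\delta_k=\Big(1+\frac1{\SNR_k}\Big)\sqrt{\frac{\log p_k}n}.
\]
\end{cor}

For pervasive factors, where $\SNR_k\asymp1$ for all $k$, we have $\delta\asymp n^{-1/2}$. The matrices and the view-level PVE are then estimated with relative error and absolute error $O_P(n^{-1/2})$, respectively, however large the $p_k$ are.

\section{Conclusion}\label{sec:concl}

We have derived the consistency of D-GCCA from a spectral-norm bound on the noise, the Lipschitz continuity of one finite-dimensional map, and a row-by-row regression identity. No individual singular vector of $\mb Y_k$ is compared with a population eigenvector, which is why the gap and incoherence conditions on each view disappear. The proof uses only that $\wh X_k$ has rank at most $r_k$, lies within $O_P(\sqrt{p_k})$ of $\mb X_k$, and equals $\mb Y_k$ times a symmetric contraction. It therefore also covers the plain truncated SVD. Like the original theorem, it treats the nuisance parameters as known.

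\appendix
\section{Theoretical Proofs}\label{app}

We use the following standard facts.
\begin{enumerate}[label=(F.\arabic*),leftmargin=*]
\item\label{F1} Weyl's inequality: $|\sigma_\ell(\mb A+\mb A')-\sigma_\ell(\mb A)|\le\|\mb A'\|_2$ for all $\ell$.
\item\label{F2} A simple eigenvalue of a real symmetric matrix, and a suitably signed unit eigenvector for it, are locally smooth functions of the matrix \citep[Theorem~1]{Magn85}.
\item\label{F3} A $p\times n$ matrix with independent mean-zero entries of sub-Gaussian norm at most $\kappa_s$ has spectral norm $O_P(\sqrt p+\sqrt n)$ \citep[Theorem~4.4.5]{Vers18}.
\item\label{F4} Bernstein's inequality: let $v$ and $v'$ be linear combinations of the entries of a vector $\bd\xi_k$ as in Assumption~\ref{as}(iii), with variances at most $s$. For independent copies $(v_j,v_j')$ of $(v,v')$ and all $t>0$,
\[
P\Big(\Big|\frac1n\sum_{j=1}^nv_jv_j'-\cov(v,v')\Big|>t\Big)\le2\exp\{-cn\min(t,t^2)\},
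\]
where $c>0$ depends only on $s$ and $\kappa_s$. This holds because $v$ and $v'$ are sub-Gaussian, so that $vv'$ is sub-exponential \citep[Proposition~2.6.1, Lemma~2.7.7 and Corollary~2.8.3]{Vers18}.
\end{enumerate}

\begin{proof}[\bf Proof of Lemma~\ref{lem:alpha}]
Omit the superscript $(\ell)$. We seek the real root of least modulus among the quadratics
\[
q_{jk}(t)=\cov(z_j-tw,z_k-tw)=t^2-(a_j+a_k)t+\rho_{jk},\qquad j<k.
\]
If some $\bd\eta_k=\bd0$, then $z_k=0$. Any pair containing $k$ then has $0$ as a root and as its candidate, so $\alpha=0$.

Otherwise all $a_k$ are positive, so $\alpha_{jk}$ is the unique root of least modulus of $q_{jk}$ whenever $\Delta_{jk}\ge0$. It remains to find one real root. Since $\sum_ka_kz_k=\lambda_\ell(\mb\Sigma)w$, the number $t_0=\lambda_\ell(\mb\Sigma)/\sum_ka_k$ satisfies $\sum_ka_k(z_k-t_0w)=0$. Taking the variance gives $\sum_{j<k}a_ja_kq_{jk}(t_0)\le0$. Hence some $q_{jk}(t_0)\le0$, and this monic quadratic has a real root.
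\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:map}]
Since $\lambda_L(\mb\Sigma)>1\ge\lambda_{L+1}(\mb\Sigma)$, the top $L$ eigenvalues are simple at $\mb\Sigma$, and by \ref{F1} also near it. Their unit eigenvectors are unique up to sign. A change of signs leaves \eqref{eq:cos} unchanged and replaces $(\mb H_k,\mb N)$ by $(\mb J\mb H_k,\mb J\mb N)$ for a diagonal sign matrix $\mb J$, which cancels in $\mb M_k$.

(i) By \ref{F2}, and because $\bd\eta_k^{(\ell)}\ne\bd0$ for $\ell\in\mathcal I_0$, all quantities in (S.1) can be taken smooth near $\mb\Sigma$. So are the candidates in (S.2), since each square root is applied either to the constant zero or to a function that is positive at $\mb\Sigma$. By Lemma~\ref{lem:alpha}, every candidate has modulus at least $|\alpha^{(\ell)}|>0$ at $\mb\Sigma$, and so keeps its sign nearby. Thus (S.3) takes the minimum or the maximum of a fixed, nonempty, finite family of smooth functions, which is locally Lipschitz.

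It remains to treat the pseudoinverse. Let $\mb A(\mb S)=\mb H_k(\mb S)\mb H_k(\mb S)^\top$, and take a circle in the open right half-plane that surrounds the $r_k^*$ positive eigenvalues of $\mb A(\mb\Sigma)$. For $\mb S$ near $\mb\Sigma$, the top $r_k^*$ eigenvalues of $\mb A(\mb S)$ lie inside the circle and the others lie outside. Diagonalizing $\mb A(\mb S)$ shows that
\[
\big([\mb A(\mb S)]_{r_k^*}\big)^\dag=\frac1{2\pi\mathrm i}\oint\zeta^{-1}\{\zeta\mb I-\mb A(\mb S)\}^{-1}\,d\zeta,
\]
which is smooth in $\mb S$. Hence $\mb M_k$ is a product of locally Lipschitz functions.

(ii) Passing from $\mb S$ to $\mb O\mb S\mb O^\top$ preserves the eigenvalues and replaces $\bd\eta_k^{(\ell)}$ by $\mb O_k\bd\eta_k^{(\ell)}$. The scalars in \eqref{eq:cos} and \eqref{eq:alpha} are unchanged, and $(\mb H_k,\mb N)$ becomes $(\mb H_k\mb O_k^\top,\mb N\mb O^\top)$. This gives the identity.

Finally, a change of bases replaces $(\mb B_k,\mb\Sigma,\bd f)$ by $(\mb B_k\mb O_k^\top,\mb O\mb\Sigma\mb O^\top,\mb O\bd f)$. By the same computations, it preserves the nuisance parameters and $\bd c_k=\mb B_k\mb M_k(\mb\Sigma)\bd f$.
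\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
Fix a view $k$. We omit the subscript $k$ except where it distinguishes a block from a stacked or block-diagonal object. Let $\lambda=\lambda_r(\cov(\bd x))=\sigma_r^2(\mb B)$. Assumption~\ref{as}(i)--(ii) gives
\begin{equation}\label{eq:scales}
\|\mb B\|_2\asymp\sqrt\lambda,\qquad
\SNR\asymp\lambda/p,\qquad
\sqrt{p/\lambda}\asymp\sqrt n\,\epsilon,\qquad
\|\mb B^\dag\|_2=\lambda^{-1/2}=O(\epsilon).
\end{equation}
Let $\mb P=\mb B\mb B^\dag$ be the orthogonal projection onto the column space of $\mb B$, and put
\[
\bd u=(\mb I-\mb P)\bd y=(\mb I-\mb P)\bd e,\qquad
\mb R=(\mb I-\mb P)\mb Y=(\mb I-\mb P)\mb E .
\]

\medskip\noindent\emph{1. The signal matrix.}
We have $\bd u=(\mb I-\mb P)\mb\Psi\bd\xi$ and $\|(\mb I-\mb P)\mb\Psi\|_2^2=\|\cov(\bd u)\|_2\le s_0$. Since $p\ge\kappa_0n$, \ref{F3} gives $\|\mb R\|_2\lesssim_P\sqrt p$. The rest of the noise satisfies $E\|\mb P\mb E\|_F^2=n\tr\{\mb P\cov(\bd e)\}\le nrs_0$. Therefore $\|\mb E\|_2\lesssim_P\sqrt p$.

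By \ref{F1}, $\sigma_{r+1}(\mb Y)\le\|\mb E\|_2$. As $\mb Y$ has at most $n$ nonzero singular values,
\[
\tau p\le\frac{\|\mb E\|_2^2}{1-r/p-r/n}\le4\|\mb E\|_2^2\qquad\text{for large }n.
\]
Thresholding lowers each of the top $r$ singular values by at most $\sqrt{\tau p}$ and deletes the others. Thus $\|\wh X-\mb Y\|_2\le2\|\mb E\|_2$, and
\begin{equation}\label{eq:X}
\|\wh X-\mb X\|_2\le3\|\mb E\|_2\lesssim_P\sqrt p .
\end{equation}
By the law of large numbers,
\begin{equation}\label{eq:Xlow}
\|\mb X\|_\star\ge\sqrt\lambda\,\|\mb F_k\|_2=\sqrt{n\lambda}\,\{1+o_P(1)\}.
\end{equation}
Since $\wh X-\mb X$ has rank at most $2r$, part (i) follows in both norms.

\medskip\noindent\emph{2. The factors and loadings.}
From now on assume the conditions of (ii), and let $\omega=n^{-1/2}+\epsilon\le\delta=o(1)$. By Assumption~\ref{as}(iv) and Chebyshev's inequality,
\begin{equation}\label{eq:FF}
\|\mb F\mb F^\top/n-\mb\Sigma\|_2\lesssim_Pn^{-1/2}.
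\end{equation}
Define $\mb T=\mb B^\dag\wh X$ and $\mb Q=(\mb T\mb T^\top/n)^{1/2}$. Since $\mb T-\mb F_k=\mb B^\dag(\wh X-\mb X)$, we obtain from \eqref{eq:scales}, \eqref{eq:X} and \eqref{eq:FF} that
\begin{equation}\label{eq:T}
\|\mb T-\mb F_k\|_2\lesssim_P\sqrt n\,\epsilon,\qquad
\|\mb Q-\mb I\|_2\le\|\mb Q^2-\mb I\|_2\lesssim_P\omega .
\end{equation}
Events of vanishing probability do not affect $O_P$ statements, so we may assume that $\mb Q$ is invertible in every view. Set
\[
\wt F_k=\mb Q^{-1}\mb T,\qquad \wt B=\wh X\wt F_k^\top/n .
\]
The $r$ rows of $\wt F_k/\sqrt n$ are orthonormal and lie in the row space of $\wh X$, whose dimension is at most $r$. Hence $\wh X$ has rank $r$, and the rows of $\wt F_k/\sqrt n$ and of $\wh F_k/\sqrt n=\mb U_2^\top$ are two orthonormal bases of this space. So, for some orthogonal matrix $\mb O_k$,
\begin{equation}\label{eq:rot}
\wt F_k=\mb O_k\wh F_k,\qquad \wt B=\wh B\mb O_k^\top,\qquad \wh X=\wt B\wt F_k .
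\end{equation}
The identities $\wt F_k-\mb T=(\mb I-\mb Q)\wt F_k$ and $(\wt B-\mb B)\wt F_k=(\wh X-\mb X)+\mb B(\mb F_k-\wt F_k)$ now give, in turn,
\begin{equation}\label{eq:FB}
\|\wt F_k-\mb F_k\|_2\lesssim_P\sqrt n\,\omega,\qquad
\|\wt B-\mb B\|_2\lesssim_P\sqrt\lambda\,\omega .
\end{equation}

\medskip\noindent\emph{3. The decomposition and the view-level PVE.}
Let $\wt F=[\wt F_1;\dots;\wt F_K]$ and $\wt\Sigma=\wt F\wt F^\top/n$. By \eqref{eq:FF}, and \eqref{eq:FB} for all $K$ views, $\|\wt\Sigma-\mb\Sigma\|_2\lesssim_P\delta$. We may thus assume $\wt\Sigma\in\mathcal U$. Write $\mb M=\mb M_k(\mb\Sigma)$ and $\wt M=\mb M_k(\wt\Sigma)$. Lemma~\ref{lem:map}(i) gives $\|\wt M-\mb M\|_2\lesssim_P\delta$. By Lemma~\ref{lem:map}(ii), the rotations in \eqref{eq:rot} cancel in \eqref{eq:BMF}, so that $\wh C=\wt B\wt M\wt F$. Therefore
\[
\wh C-\mb C=(\wt B-\mb B)\wt M\wt F+\mb B(\wt M-\mb M)\wt F+\mb B\mb M(\wt F-\mb F).
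\]
Each term has rank at most $r$ and spectral norm $O_P(\sqrt{n\lambda}\,\delta)$. With \eqref{eq:Xlow}, this proves the bound for $\wh C$. The bound for $\wh D=\wh X-\wh C$ then follows from part (i).

Next let $\mb\Gamma=\mb M\mb\Sigma\mb M^\top$, a fixed matrix, and $\wt\Gamma=\wt M\wt\Sigma\wt M^\top$. Then $\|\wt\Gamma-\mb\Gamma\|_2\lesssim_P\delta$, and
\[
\cov(\bd x)=\mb B\mb B^\top,\quad \cov(\bd c)=\mb B\mb\Gamma\mb B^\top,\quad
\wh X\wh X^\top/n=\wt B\wt B^\top,\quad \wh C\wh C^\top/n=\wt B\wt\Gamma\wt B^\top .
\]
Let $(\mb A,\wt A)$ be $(\mb B,\wt B)$ at the view level, and $(\mb B^{[i,:]},\wt B^{[i,:]})$ for the $i$th variable. Suppose both are nonzero, and put $\mb V=\mb A/\|\mb A\|_F$ and $\wt V=\wt A/\|\wt A\|_F$. The true and estimated PVEs are $\tr(\mb V\mb\Gamma\mb V^\top)$ and $\tr(\wt V\wt\Gamma\wt V^\top)$, and their difference is
\[
\tr\{\wt V(\wt\Gamma-\mb\Gamma)\wt V^\top\}+\tr\{(\wt V-\mb V)\mb\Gamma(\wt V+\mb V)^\top\}.
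\]
As $\|\wt V-\mb V\|_F\le2\|\wt A-\mb A\|_F/\|\mb A\|_F$, we obtain at either level
\begin{equation}\label{eq:PVE}
|\widehat{\PVE}_c-\PVE_c|\le\|\wt\Gamma-\mb\Gamma\|_2+4\|\mb\Gamma\|_2\frac{\|\wt A-\mb A\|_F}{\|\mb A\|_F}.
\end{equation}
At the view level, the last ratio is $O_P(\omega)$ by \eqref{eq:FB}. This completes part (ii).

\medskip\noindent\emph{4. The variable-level PVE.}
By \eqref{eq:PVE}, it suffices to bound the relative errors of the rows of $\wt B$. We have $\wh X=\mb Y\mb W$, where $\mb W=\mb U_2\diag\{\widehat\sigma_\ell/\sigma_\ell(\mb Y)\}_{\ell\le r}\mb U_2^\top$ is symmetric and $\|\mb W\|_2\le1$. Hence $\wh X=\mb P\wh X+\mb R\mb W=\mb B\mb Q\wt F_k+\mb R\mb W$, and
\begin{equation}\label{eq:rows}
\wt B=\mb B\mb Q+\mb R(\wt F_k\mb W)^\top/n .
\end{equation}
We compare $\wt F_k\mb W$ with $\mb G=\mb B^\dag\mb Y=\mb F_k+\mb B^\dag\mb E$, the sample matrix of $\bd g=\mb B^\dag\bd y=\bd f_k+\mb B^\dag\bd e$. By \eqref{eq:X}, \eqref{eq:T} and \eqref{eq:FB}, each of $\mb G$, $\mb T$ and $\wt F_k$ is within $O_P(\sqrt n\,\omega)$ of $\mb F_k$. Since $\mb G\mb W=\mb T$,
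\begin{equation}\label{eq:FWG}
\|\wt F_k\mb W-\mb G\|_2=\|(\wt F_k-\mb G)\mb W+(\mb T-\mb G)\|_2\lesssim_P\sqrt n\,\omega .
\end{equation}

Both $\bd u$ and $\bd g$ are linear in $\bd\xi$. Their entries have variances at most $s_0$ and $1+s_0/\lambda=O(1)$, respectively, and
\[
\|\cov(\bd u,\bd g)\|_2=\|(\mb I-\mb P)\cov(\bd e)(\mb B^\dag)^\top\|_2\le s_0\lambda^{-1/2}=O(\epsilon).
\]
Apply \ref{F4} to the $p(r+1)$ pairs $(\bd u^{[i]},\bd u^{[i]})$ and $(\bd u^{[i]},\bd g^{[j]})$, with $t$ a large multiple of $\sqrt{(\log p)/n}=O(1)$. A union bound yields
\[
\max_i\|\mb R^{[i,:]}\|_2\lesssim_P\sqrt n,\qquad
\max_i\|\mb R^{[i,:]}\mb G^\top/n\|_2\lesssim_P\epsilon+\sqrt{(\log p)/n}.
\]
Together with \eqref{eq:rows} and \eqref{eq:FWG}, this gives
\begin{align*}
\max_i\|\wt B^{[i,:]}-\mb B^{[i,:]}\mb Q\|_2
&\le\max_i\|\mb R^{[i,:]}\mb G^\top/n\|_2+\max_i\|\mb R^{[i,:]}\|_2\,\|\wt F_k\mb W-\mb G\|_2/n\\
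&\lesssim_P\epsilon+\sqrt{(\log p)/n}=\gamma\sqrt{\SNR}.
\end{align*}
By hypothesis, $\|\mb B^{[i,:]}\|_2^2=\var(\bd x^{[i]})\ge m\lambda/p\asymp\SNR$ for all $i$. Since $\|\mb Q-\mb I\|_2\lesssim_P\delta$, we conclude that
\[
\max_i\frac{\|\wt B^{[i,:]}-\mb B^{[i,:]}\|_2}{\|\mb B^{[i,:]}\|_2}\lesssim_P\delta+\gamma=o(1).
\]
In particular, all rows of $\wt B$ are nonzero with probability tending to one, and \eqref{eq:PVE} proves part (iii).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
We check Assumption~\ref{as} from \eqref{eq:orig}, using $\cov(\bd y_k)=\cov(\bd x_k)+\cov(\bd e_k)$. By symmetry, $\|\cov(\bd e_k)\|_2\le\|\cov(\bd e_k)\|_\infty<s_0$. Then \ref{F1} gives $\lambda_\ell(\cov(\bd x_k))/\lambda_{k,\ell}\to1$ for $\ell\le r_k$, and condition (i) follows. Condition (ii) holds because
\[
s_0p_k\ge\tr\{\cov(\bd e_k)\}\ge\tr\{(\mb I-\mb B_k\mb B_k^\dag)\cov(\bd y_k)\}\ge\kappa_1(p_k-r_k).
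\]
For (iii), take $\bd\xi_k$ to be the standardized principal components of $\bd y_k$. For (iv), note that the fixed signal space has a basis with exponential-type tails, so all its elements have finite fourth moments.

It remains to compare the rates. By \eqref{eq:scales} and \eqref{eq:orig}, $\epsilon_k^2\asymp p_k/(n\lambda_{k,r_k})=O(1)$. Once $\log p_k\ge1$, we also have
\[
\epsilon_k^2\le\frac{\log p_k}{n\SNR_k},\qquad \delta\le\delta_\eta,\qquad \gamma_k\le2\delta_k,
\]
the last because $\SNR_k^{-1/2}\le1+1/\SNR_k$. Finally, $\delta_k=o(1)$ implies $\log p_k=o(n)$. All assertions now follow from Theorem~\ref{thm}.
\end{proof}

\end{document}
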